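\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nA}{\|A\|_\infty}
\newcommand{\step}[1]{\medskip\noindent{\it Step #1:}}

\begin{document}

\title{\bf Feedback Capacity of Large Networks:\\ An Asymptotically Exact Formula and a Degree Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the interaction graph of a network limits the uncertainty that feedback can overcome. In the model of Li and Shi (2017), the nodes share an unknown nonlinear function. The feedback capacity is the critical Lipschitz-type norm of this function below which a controller with global information can keep all states bounded. Li and Shi left open the capacity of a given graph. For nonnegative weights, we define a min--max quantity through a piecewise linear recursion on the graph, and prove that it bounds the capacity of every network from above. The bound is asymptotically exact for large networks with bounded degrees, no sinks, weights of comparable size, and recurring local structure. With unit weights, the capacity tends to about $3.178$ for undirected rings, and to $1+3\beta/2$, where $d\beta^3=3\beta+2$, for random regular graphs of fixed degree $d\geq3$. Next, we find a threshold at degree $\sqrt n$ for $n$-node graphs with unit weights. If all degrees are of order $n^\gamma$, the capacity stays bounded away from zero for $\gamma<1/2$ and tends to zero for $\gamma>1/2$. For the complete graph it has exact order $n^{-1/3}$. Finally, for weights of arbitrary signs, the capacity is infinite if and only if some nonempty set of columns of the adjacency matrix sums to zero.
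\end{abstract}

\section{Introduction}

\subsection{Background}
A feedback controller can learn a plant while controlling it, but it learns only from the states that the plant visits. This limits what any feedback law can do. Xie and Guo \cite{XG} found the limit for the scalar system
\[
\mathbf{y}(t+1)=f(\mathbf{y}(t))+\mathbf{u}(t)+\mathbf{w}(t)
\]
with an unknown function $f$ and a bounded disturbance. All functions of generalized Lipschitz norm at most $L$ can be stabilized by one law if and only if $L<3/2+\sqrt2$. Impossibility bounds for systems of higher order followed \cite{ZG,Guo}. Recently, Liu \cite{Liu} characterized the critical value for an arbitrary unknown map of $\mathbb{R}^d$ by a game, and showed that it is $1+(1+o(1))(\log d)/(2d)$.

In a network, such limits should depend on the graph. This dependence has been studied for the performance of known linear networks \cite{Bamieh}, and stabilizing controllers are available for unknown linear networks \cite{Yu}. For nonparametric uncertainty the question was raised by Li and Shi \cite{LS,LS2}, whose work is the closest to ours. Their nodes share one unknown function and interact through a weighted adjacency matrix $A$. They proved that the network can be stabilized if $L<(3/2+\sqrt2)/\nA$. They also proved that a strongly connected network with weights of one sign cannot be stabilized if $L\geq4/a_{\min}$, where $a_{\min}$ is the smallest absolute weight of an arc.

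\subsection{Motivation}
For a connected $d$-regular graph with unit weights, these results place the capacity between $(3/2+\sqrt2)/d$ and $4$. They do not distinguish graphs of equal degree, and they do not decide whether a high degree is harmful at all. Li and Shi singled out the capacity of a given graph as their first open problem, with the complete graph and the directed cycle as examples.

The difficulty is that an observation made at one node is useful at all the others. A controller may send a node into unexplored territory only to sample the unknown function there. The resulting prediction error spreads along the arcs, and may throw other nodes outside the explored region. The capacity is decided by a race between exploration and the errors that it creates.

\subsection{Main Results}
We work in the model of \cite{LS} with global information, and write $C(A)$ for the capacity.
\begin{itemize}
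\item[(i)] For nonnegative $A$, an explicit min--max quantity $\Lambda(A)$ satisfies $C(A)\leq\Lambda(A)$. The ratio $C(A)/\Lambda(A)$ tends to one for large networks with bounded degrees, no sinks, weights of comparable size, and recurring local structure.
\item[(ii)] For unit weights, we evaluate the limiting capacity of rings, of tori of dimension at least three, and of random regular graphs of fixed degree at least three.
\item[(iii)] For unit weights and degrees of order $n^\gamma$, the capacity is of order one if $\gamma<1/2$ and tends to zero if $\gamma>1/2$, however the arcs are arranged. For the complete graph it is of order $n^{-1/3}$.
\item[(iv)] For real weights, $C(A)=\infty$ if and only if some nonempty set of columns of $A$ sums to zero.
\end{itemize}
The nearest-neighbor estimator, and the idea of defeating a controller by choosing slopes on newly visited intervals, come from \cite{XG,LS}. The new ingredients are deliberate exploration by many nodes, a convexity argument that gives the matching converse, and a count of the samples that a dense network can afford.

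\subsection{Paper Organization}
Section \ref{sec:model} recalls the model. The theorems are stated in Section \ref{sec:results}, the controllers are described in Section \ref{sec:controllers}, and the proofs are given in Section \ref{sec:proofs}. Section \ref{sec:conclusions} lists what remains open.

\medskip
\noindent{\em Notation}: We write $(a)^+=\max\{a,0\}$. Scalar functions and inequalities apply to vectors entry by entry. The all-ones vector is $\one$, and $\one_P$ and $\one_p$ are the indicator vectors of a node set $P$ and of a node $p$. A set $S\subset\mathbb{R}$ is an {\em $h$-net} of an interval if $\dist(x,S)\leq h$ for all $x$ in the interval.

\section{The Model}\label{sec:model}

\subsection{Network Dynamics with Uncertainty}
Let $\mathrm{V}=\{1,\dots,n\}$ and $A=[a_{ij}]\in\mathbb{R}^{n\times n}$. There is an arc from $j$ to $i$ when $a_{ij}\neq0$, and self-arcs are allowed. We denote by $\Delta$ the largest in-degree or out-degree and by $\delta$ the smallest out-degree. A {\em sink} is a node of out-degree zero. The network is {\em unweighted} if all $a_{ij}\in\{0,1\}$, and {\em undirected} if $A$ is symmetric. As in \cite{LS}, the dynamics are
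\begin{equation}\label{eq:plant}
\begin{aligned}
\mathbf{z}_i(t+1)&=f(\x_i(t))+\mathbf{e}_i(t),\\
\x_i(t+1)&=\sum_j a_{ij}\mathbf{z}_j(t+1)+\mathbf{u}_i(t)+\mathbf{w}_i(t),
\end{aligned}
\end{equation}
with $\mathbf{z}_i(0)=0$. The function $f:\mathbb{R}\to\mathbb{R}$ is unknown. The disturbances satisfy $|\mathbf{e}_i(t)|\leq e_\ast$ and $|\mathbf{w}_i(t)|\leq w_\ast$ with unknown finite bounds. We collect the $\x_i(t)$ and the $\mathbf{u}_i(t)$ in vectors $\X(t)$ and $\U(t)$, and denote the set of visited points by
\[
\cS_t=\{\x_j(s):j\in\mathrm{V},\ 0\leq s\leq t\}.
\]

\subsection{Feedback Laws over Networks}
A {\em feedback law} gives $\U(t)$ as an arbitrary deterministic function of $A$, of all $\x_j(s)$ and $\mathbf{z}_j(s)$ with $s\leq t$, and of the earlier inputs. These are the global-knowledge/global-decision laws of \cite{LS}. At time $t$ the controller has measurements of $f$ on $\cS_{t-1}$, but not yet at the current states. A {\em local-flow law} is one in which $\mathbf{u}_i(t)$ uses only the signals of node $i$ and of its in-neighbors.

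\subsection{Function Space and Network Stabilizability}
Let $\mathcal{F}_L$ be the set of functions with
\[
\lim_{\alpha\to\infty}\ \sup_{x,y\in\mathbb{R}}\frac{|f(x)-f(y)|}{|x-y|+\alpha}\leq L.
\]
It contains the $L$-Lipschitz functions. Conversely, if $f\in\mathcal{F}_{L'}$ with $L'<L$, then the definition gives a constant $c$ such that
\begin{equation}\label{eq:lip}
|f(x)-f(y)|\leq L|x-y|+c,\qquad x,y\in\mathbb{R}.
\end{equation}

\begin{definition}
The feedback capacity $C(A)$ is the supremum of those $L$ for which some feedback law keeps all $\x_i(t)$, $\mathbf{z}_i(t)$ and $\mathbf{u}_i(t)$ bounded for every $f\in\mathcal{F}_L$, every initial state, and all bounded disturbances.
\end{definition}

By (\ref{eq:plant}) and (\ref{eq:lip}), it suffices to keep $\X(t)$ bounded.

\section{Network Stabilizability Theorems}\label{sec:results}

\subsection{Sparse Networks}
Let $A$ be nonnegative. For $L\geq0$ and $q\in(0,1)$, define a map of the nonnegative orthant by
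\[
\Phi_{L,q}(y)=q\,(LAy-\one)^+ .
\]
The sequence of iterates $\Phi^t_{L,q}((1-q)\one_p)$, $t\geq0$, is the {\em $(L,q)$-orbit} of the node $p$. It is nondecreasing in $L$. Put
\begin{equation}\label{eq:Lambda}
\lambda_p(q)=\sup\Big\{L:\ \Phi^t_{L,q}\big((1-q)\one_p\big)\leq\one\ \text{ for all }t\geq0\Big\},\qquad
\Lambda(A)=\inf_{0<q<1}\ \max_{p\in\mathrm{V}}\lambda_p(q).
\end{equation}
We define $\Lambda_m(A)$ in the same way, with the maximum replaced by the $m$-th largest of $\lambda_1(q),\dots,\lambda_n(q)$. If $m>n$ we set $\Lambda_m(A)=0$.

To interpret (\ref{eq:Lambda}), suppose that the controller widens a densely sampled interval by the factor $1/q$ at every step, and take the current radius as the unit of length. A node $p$ sent to the new endpoint is at distance $1-q$ from the earlier data. A vector $y$ of such distances causes position errors $LAy$. Only the part exceeding the radius $1$ leaves the sampled interval, and the unit then changes by the factor $1/q$. The controller may choose $p$, which explains the maximum. It starts with almost no data and must eventually stop expanding, so it has to get from $q$ near $0$ to $q=1$. This explains the infimum.

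The {\em $T$-neighborhood} of $p$ is the weighted subgraph, rooted at $p$, induced on the nodes reachable from $p$ along at most $T$ arcs. A sequence of networks is {\em repetitive} if, for all $T$ and $m$, each $T$-neighborhood in a sufficiently late member occurs there at least $m$ times, up to isomorphism. We also put
\[
\kappa(A)=\min_j\max_i a_{ij}.
\]

\begin{theorem}[Structure-Dependent Fundamental Limit]\label{thm:main}
The following statements hold for nonnegative adjacency matrices.
\begin{itemize}
\item[(i)] Every network satisfies $C(A)\leq\Lambda(A)$.
\item[(ii)] For every $\varepsilon\in(0,1)$ and every $\Delta$ there is an integer $m=m(\varepsilon,\Delta)$ such that all networks with degrees at most $\Delta$ satisfy
\[
C(A)\geq\min\Big\{(1-\varepsilon)\Lambda_m(A),\ \frac1{\varepsilon\nA}\Big\}.
\]
\item[(iii)] Along every repetitive sequence of networks without sinks in which $\Delta$ and $\nA/\kappa(A)$ are bounded,
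\[
C(A)/\Lambda(A)\to1.
\]
\end{itemize}
\end{theorem}

Part (iii) applies to all nonzero vertex-transitive networks with nonnegative weights, bounded degree and growing size. It also applies to a growing number of disjoint copies of any nonnegative network without sinks. Lemma \ref{lem:range} in the Appendix shows that
\begin{equation}\label{eq:range}
1/\kappa(A)\leq\Lambda(A)\leq4/\kappa(A).
\end{equation}
Thus (i) implies the capacity bound $4/a_{\min}$ of \cite{LS}. In the setting of (iii), the capacity is fixed within a factor of four by the weight of a single arc, whatever the row sums are.

\subsection{Explicit Capacity Values}
For $d\geq1$, let $\beta_d$ be the positive root of $d\beta^3=3\beta+2$, and put
\[
L_d=1+\tfrac32\beta_d,\qquad
L_\circ=\min_{\beta>1/\sqrt3}\Big(\beta+1+\frac{2\beta+1}{3\beta^2-1}\Big)\approx3.178 .
\]

\begin{theorem}[Limiting Capacities]\label{thm:values}
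The following statements hold for unweighted networks. Limits are taken as $n\to\infty$ with $d$ fixed.
\begin{itemize}
\item[(i)] Every undirected network with $\delta\geq d$ satisfies $C(A)\leq L_d$.
\item[(ii)] We have $C(A)\to L_d$ for simple undirected $d$-regular graphs with $d\geq3$, provided that the number of nodes lying on no $4$-cycle tends to infinity. The same limit holds for the tori $(\mathbb{Z}/N\mathbb{Z})^D$ with $d=2D\geq6$.
\item[(iii)] We have $C(A)\to L_\circ$ for undirected rings and $C(A)\to4$ for directed rings.
\item[(iv)] Networks with $\Delta\leq d$ satisfy $\liminf C(A)\geq(1+d^{-1/2})^2$. This value is the limit for disjoint unions of complete $d$-node graphs with all self-arcs.
\end{itemize}
\end{theorem}

A uniformly random $d$-regular graph has a bounded expected number of $4$-cycles \cite{Bol}. For $d\geq3$ its capacity therefore tends to $L_d$ in probability. The table compares some limits with the earlier bounds, rounded to three decimals.

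\begin{center}
\begin{tabular}{lcc}
\hline
Network & Bounds from \cite{LS} & Limit of $C(A)$\\
\hline
Directed ring & $[2.914,\ 4]$ & $4$\\
Undirected ring & $[1.457,\ 4]$ & $3.178$\\
Random $3$-regular graph & $[0.971,\ 4]$ & $2.860$\\
Random $5$-regular graph & $[0.583,\ 4]$ & $5/2$\\
Three-dimensional torus & $[0.486,\ 4]$ & $2.391$\\
\hline
\end{tabular}
\end{center}

\subsection{Networks with Growing Degrees}
When the degrees grow with $n$, finer sampling is needed, and fewer nodes can explore without their errors adding up. The next theorem locates the point at which the capacity collapses.

\begin{theorem}[Degree Threshold]\label{thm:threshold}
For every unweighted network without sinks and every integer $k\geq1$,
\[
\min\Big\{\frac1k,\ \frac{n}{2\Delta^{2+1/k}}\Big\}\ \leq\ C(A)\ \leq\ 8\Big(\frac{24\,n^{1+1/k}}{\delta^2}\Big)^{1/(k+2)} .
\]
\end{theorem}

If $\Delta=O(n^\gamma)$ with $\gamma<1/2$, a large fixed $k$ gives $C(A)\geq1/k$ for all large $n$, while $C(A)\leq4$ by Theorem \ref{thm:main}(i) and (\ref{eq:range}). If $\delta=\Omega(n^\gamma)$ with $\gamma>1/2$, then $C(A)=O(n^{-\eta})$ for some $\eta=\eta(\gamma)>0$. Moreover, $L_d\to1$ as $d\to\infty$. Hence the case $k=1$ and Theorem \ref{thm:values}(i) show that $C(A)\to1$ for all undirected unweighted networks with $\delta\to\infty$ and $2\Delta^3\leq n$.

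\begin{theorem}[Complete Graph]\label{thm:complete}
Every unweighted network without sinks satisfies $C(A)\leq30\,n^{2/3}/\delta$. For the unweighted complete graph on $n\geq1000$ nodes, with any set of self-arcs,
\[
\tfrac1{40}\,n^{-1/3}\leq C(A)\leq31\,n^{-1/3}.
\]
\end{theorem}

Dividing $A$ by $n$ multiplies the capacity by $n$. The averaging network $a_{ij}=1/n$ therefore has capacity of order $n^{2/3}$, although $\nA=1$.

\medskip
\noindent{\bf Example 1.} Take $N$ disjoint complete $d$-node graphs with all self-arcs. A local-flow law acts on each component using the signals of that component only. By Theorem \ref{thm:complete}, such laws fail for $L>30d^{-1/3}$. By Theorem \ref{thm:values}(iv), global laws succeed at $L=1$ when $N$ is large. On these disconnected graphs, the ratio of the centralized capacity to the distributed one is thus unbounded. \hfill$\square$

\subsection{Weights of Arbitrary Signs}

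\begin{theorem}[Existence of a Finite Capacity]\label{thm:finite}
Let $A$ be any real matrix. Then $C(A)=\infty$ if and only if $A\one_P=0$ for some nonempty $P\subseteq\mathrm{V}$. Otherwise,
\[
C(A)\leq 4n\Big/\min_{P\neq\emptyset}\|A\one_P\|_1 .
\]
\end{theorem}

For example, a network coupled through a graph Laplacian has infinite capacity, and so has any network with a sink. The latter case includes the graph with one self-arc and $n-1\geq1$ isolated nodes used in the necessity proof of \cite[Theorem 1]{LS}. That proof treats isolated nodes as uninformative, but in (\ref{eq:plant}) they still report values of $f$ through $\mathbf{z}_i$, so the argument applies only to $n=1$. The two results of \cite{LS} quoted in the Introduction do not depend on it.

\section{Stabilizing Feedback Laws}\label{sec:controllers}
Throughout this section $L$ is fixed, and $f$ satisfies (\ref{eq:lip}) with an unknown $c$.

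\subsection{Common Structure}\label{sec:common}
\noindent[{\bf Estimator}] For $t\geq1$, let $\widehat f_t(x)=\mathbf{z}_j(s+1)$, where $\x_j(s)$, $s\leq t-1$, is a point of $\cS_{t-1}$ nearest to $x$. Write $\dd_j(t)=\dist(\x_j(t),\cS_{t-1})$.

\medskip
\noindent[{\bf Feedback}] Given a vector $\xi(t+1)$ of {\em targets}, apply $\U(t)=\xi(t+1)-A\widehat f_t(\X(t))$. Then
\begin{equation}\label{eq:track}
|\x_i(t+1)-\xi_i(t+1)|\leq L\sum_j|a_{ij}|\,\dd_j(t)+\omega,\qquad \omega=(c+2e_\ast)\nA+w_\ast .
\end{equation}
We say that $M$ nodes {\em cover} $[-r,r]$ at time $t$ if their targets $\xi_i(t)$ are the midpoints of its $M$ equal subintervals. These targets form an $(r/M)$-net of the interval. A target that is not specified is zero.

The network is {\em trapped at scale $R$} at time $t$ if there is an $h$ such that
\begin{equation}\label{eq:trap}
\max_j\dd_j(t)\leq h,\qquad \cS_t\text{ is an $h$-net of }[-R,R],\qquad L\nA h+\omega\leq R .
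\end{equation}
A {\em survey} is a control rule with a parameter $R$ that runs for a fixed positive number of steps. If it starts at time $\tau\geq1$, put $\zeta=1+\max\{|x|:x\in\cS_\tau\}$. The survey is {\em successful} if it ends with the network trapped at scale $R$ whenever $R/\zeta$ exceeds some constant. This constant may depend on $A$, $L$, $f$, $e_\ast$ and $w_\ast$, but not on $\tau$ or on the earlier trajectory.

\medskip
\noindent[{\bf Supervisor}] Set $\U(0)=0$ and start the first survey at time $1$. Run the $j$-th survey with $R=j\zeta$. When it ends, use zero targets, and start the next survey at the first later time at which $\|\X(t)\|_\infty>R$.

\medskip
Restarting with an increasing scale is a standard way of handling unknown bounds; a related restart appears in \cite{Liu}. In describing and analyzing a survey, we relabel its starting time as $0$.

\subsection{Survey for Sparse Networks}\label{sec:sparse}
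Given $\varepsilon$ and $\Delta$, put $\alpha=(1-\varepsilon)^{-1/2}$ and $G=1/\varepsilon$, and fix an integer $T$ with $\alpha^{T-2}\geq G$. Let
\[
q_k=\min\big\{1,\ (1-1/\alpha)\,\alpha^{(k-1)/T}\big\},\qquad k\geq1,
\]
and let $K$ be the last index with $q_K<1$. Put
\[
M=\big\lceil(G+3)^{K+T+1}\big\rceil,\qquad m=KM(\Delta+1)^{2T}.
\]
Suppose that $\alpha^2L<\Lambda_m(A)$ and $L\nA\leq G$.

Let $B(p)$ be the node set of the $T$-neighborhood of $p$. It meets $B(p')$ for at most $(\Delta+1)^{2T}$ nodes $p'$. For each $k\leq K$, at least $m$ nodes satisfy $\lambda_p(q_k)>\alpha^2L$. We can therefore choose greedily a set $P_k$ of $M$ such nodes for each $k\leq K$, so that all $KM$ sets $B(p)$ are pairwise disjoint. Define radii by
\[
r_0=0,\qquad r_t=q_{t+1}r_{t+1}\quad(t\geq1),\qquad r_t=R\quad(t\geq K).
\]

\noindent[{\bf Survey}] At each time $k=1,\dots,K$, the nodes of $P_k$ cover $[-r_k,r_k]$. The survey ends at time $K+T$.

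\subsection{Survey for Growing Degrees}\label{sec:oneshot}
Let $A$ be unweighted, and let $P$ be a nonempty set that contains at most $k$ in-neighbors of each node.

\medskip
\noindent[{\bf Survey}] The nodes of $P$ cover $[-R,R]$ at time $1$. The survey ends at time $2$.

\subsection{Survey for the Complete Graph}\label{sec:clique}
Let $n\geq1000$. Choose $H=2^b$ with $n^{1/3}\leq H<2n^{1/3}$, and let $L=1/(20H)$. Put $F_t=2^{b+t-1}$, and define
\[
r_{b+2}=R,\qquad r_{t+1}=2^{b+1-t}r_t\quad(1\leq t\leq b+1).
\]

\noindent[{\bf Survey}] At each time $t=1,\dots,b+1$, a group of $F_t$ {\em fillers} covers $[-2r_{t+1},2r_{t+1}]$. If $t\leq b$, a separate group of $2^t$ {\em scouts} covers $[-4r_{t+2},4r_{t+2}]$. The other nodes are {\em idle}. For $t\geq2$, both groups are taken from the nodes that were idle at time $t-1$. This is possible because $2(H^2+H)\leq n$. The survey ends at time $b+2$.

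\subsection{Survey for Cancelling Columns}\label{sec:cancel}
Let $A\one_P=0$ with $P\neq\emptyset$, and fix an integer $M>L\nA$. Let $y_1,\dots,y_M$ be the midpoints of the $M$ equal subintervals of $[-R,R]$, and let $y_0=y_{M+1}=0$.

\medskip
\noindent[{\bf Survey}] Apply the open-loop inputs $\U(t)=y_{t+1}\one_P$ for $t=0,\dots,M$. The survey ends at time $M+1$.

\section{Proofs of Statements}\label{sec:proofs}
In the analysis of a survey, $R/\zeta$ is taken sufficiently large. We write $o(R)$ for a quantity bounded by a constant multiple of $\zeta$, where the constant depends only on $A$, $L$, $f$, $e_\ast$ and $w_\ast$. In particular, $\omega$, $\dd_j(0)$ and $\dist(0,\cS_0)$ are $o(R)$.

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:survey}
If there is a successful survey for $L$, then $C(A)\geq L$.
\end{lemma}
{\it Proof.} Suppose that (\ref{eq:trap}) holds at time $t$ and the targets are zero. By (\ref{eq:track}), $\|\X(t+1)\|_\infty\leq R$. The net property then gives $\dd_j(t+1)\leq h$, so (\ref{eq:trap}) holds at time $t+1$. Hence all later states lie in $[-R,R]$.

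The $j$-th survey has $R/\zeta=j$, so the supervisor starts only finitely many surveys. After the last one, the states are bounded by its scale $R$. This holds for every $f$ satisfying (\ref{eq:lip}), and hence on $\mathcal{F}_{L'}$ for every $L'<L$. \hfill$\square$

\medskip
All our impossibility proofs use the following construction. Fix a feedback law. Take $\X(0)=0$, and set all disturbances to zero except the $\mathbf{w}_i(0)$. Choose these so that $\X(1)=\one_1$ for every plant with $f(0)=0$. Starting from $f_0=0$, we choose functions $f_t=f_{t-1}+g_t$ one after another. At stage $t$, the states $\X(0),\dots,\X(t)$ are those produced by the plant $f_{t-1}$, and $g_t$ must vanish on $\cS_{t-1}$. Adding $g_t$ does not change what the controller has seen by time $t$. Therefore
\begin{equation}\label{eq:layer}
\X(t+1)=\Y(t)+A\,g_t(\X(t)),
\end{equation}
where $\Y(t)=\U(t)+Af_{t-1}(\X(t))$ does not depend on $g_t$.

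\begin{lemma}\label{lem:layers}
Suppose that, for every feedback law, the $g_t$ can be chosen so that all $f_t$ are $L$-Lipschitz and $\X(t)$ is unbounded. Then $C(A)\leq L$.
\end{lemma}
{\it Proof.} Since $f_t(0)=0$, the Arzel\`a--Ascoli theorem gives a subsequence that converges pointwise to an $L$-Lipschitz function $f$. We have $f=f_t$ on $\cS_t$ for every $t$. So $f$ produces the same unbounded trajectory. The disturbances are bounded because they vanish after time $0$. \hfill$\square$

\begin{lemma}\label{lem:extinct}
Let $A$ be nonnegative, $\alpha>1$ and $\alpha L<\lambda_p(q)$. If $T\geq1$ and $\alpha^{T-1}\geq L\nA$, then the $(L,q)$-orbit of $p$ vanishes from time $T$ on.
\end{lemma}
{\it Proof.} Let $y(t)$ be this orbit. For $y\geq0$ we have $\Phi_{\alpha L,q}(\alpha^ty)\geq\alpha^{t+1}\Phi_{L,q}(y)$. By induction, the $(\alpha L,q)$-orbit of $p$ is at least $\alpha^ty(t)$ at time $t$. Thus $y(t)\leq\alpha^{-t}\one$. It follows that $LAy(T-1)\leq\one$, and so $y(T)=0$. \hfill$\square$

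\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Proof of Sufficiency}
By Lemma \ref{lem:survey}, part (ii) follows if the survey of Section \ref{sec:sparse} is successful.

\step{1} We show that the errors caused by one exploring node die out within $T$ steps. For $p\in P_k$, let $v^p(t)=0$ for $t<k$, and
\[
v^p(k)=(r_k-r_{k-1})\one_p,\qquad v^p(t+1)=\big(LAv^p(t)-r_t\one\big)^+\quad(t\geq k).
\]
Let $y(s)$ be the $(\alpha L,q_k)$-orbit of $p$. Lemma \ref{lem:extinct}, applied with $\alpha L$ in place of $L$, gives $y(T)=0$. We claim that
\begin{equation}\label{eq:wave}
v^p(k+s)\leq\alpha\,r_{k+s}\,y(s),\qquad 0\leq s\leq T.
\end{equation}
For $s=0$ this follows from $r_k-r_{k-1}=(1-q_k)r_k$ if $k\geq2$, and from $\alpha(1-q_1)=1$ if $k=1$. Suppose that it holds for some $s<T$, and let $t=k+s$. Since $q_{t+1}\leq\alpha q_k$,
\[
v^p(t+1)\leq r_t\big(\alpha LAy(s)-\one\big)^+=\frac{q_{t+1}}{q_k}\,r_{t+1}\,y(s+1)\leq\alpha\,r_{t+1}\,y(s+1).
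\]
This proves (\ref{eq:wave}). Hence $v^p(t)=0$ for $t\geq k+T$, and both $v^p(t)$ and $Av^p(t)$ are supported in $B(p)$ at all times.

\step{2} We compare the closed loop with these vectors. Put $h_t=(G+3)^tR/M$. We prove by induction on $t\leq K+T$ that
\begin{equation}\label{eq:induct}
\dd_i(t)\leq\sum_pv^p_i(t)+h_t\quad(i\in\mathrm{V}),\qquad \cS_t\text{ is an $h_t$-net of }[-r_t,r_t],
\end{equation}
where $p$ runs over $P_1\cup\dots\cup P_K$. For large $R/\zeta$, this holds at $t=0$, and $\omega\leq h_0$. Assume (\ref{eq:induct}) at time $t$. Then
\begin{align}
|\x_i(t+1)-\xi_i(t+1)|&\leq L\sum_p\big(Av^p(t)\big)_i+(G+1)h_t,\label{eq:a}\\
\dd_i(t+1)&\leq\big(|\x_i(t+1)|-r_t\big)^++h_t.\label{eq:b}
\end{align}

Let $t<K$ and $i\in P_{t+1}$. The sum in (\ref{eq:a}) is zero, because $v^i(t)=0$ and $i\notin B(p)$ for $p\neq i$. Thus node $i$ lands within $(G+1)h_t$ of its target, and (\ref{eq:b}) gives
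\[
\dd_i(t+1)\leq r_{t+1}-r_t+(G+2)h_t\leq v^i_i(t+1)+h_{t+1}.
\]
Since $R/M+(G+1)h_t\leq h_{t+1}$, these nodes also provide the required net at time $t+1$. For $t\geq K$ the net property persists because $r_{t+1}=r_t$.

Every other node $i$ has target zero, and at most one term of the sum in (\ref{eq:a}) is nonzero. Hence
\[
\dd_i(t+1)\leq\sum_p\big(L(Av^p(t))_i-r_t\big)^++(G+2)h_t\leq\sum_pv_i^p(t+1)+h_{t+1}.
\]
This completes the induction.

\step{3} At $t=K+T$ all $v^p(t)$ vanish and $r_t=R$. By the choice of $M$,
\[
L\nA h_t+\omega\leq(G+1)h_t\leq R.
\]
So (\ref{eq:trap}) holds, and part (ii) is proved.

\subsubsection{Proof of Necessity}
To prove (i), let $L>\Lambda(A)$. Choose $q$ such that $L>\lambda_p(q)$ for all $p$, and write $\Phi=\Phi_{L,q}$. Let
\[
\cD=\{y\geq0:\ \Phi^t(y)=0\text{ for some }t\geq0\}.
\]

\step{1} We record three properties of $\cD$.

First, $\cD$ is convex, and $0\leq y'\leq y\in\cD$ implies $y'\in\cD$. Indeed, each entry of $\Phi$ is nonnegative, nondecreasing and convex, and the same is true of each entry of $\Phi^t$. So the zero set of $\Phi^t$ has both properties, and these sets increase with $t$.

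Second, $y\notin\cD$ implies $\Phi(y)\notin\cD$. In particular $\Phi(y)\neq0$, so $\|y\|_\infty>1/(L\nA)$.

Third, $(1-q)\one_p\notin\cD$ for every $p$. Otherwise, choose a node $p$ whose orbit reaches zero earliest. As $L>\lambda_p(q)$, this orbit exceeds $1$ at some node $p'$ at some time $t\geq1$. By monotonicity, the orbit of $p'$ reaches zero at least $t$ steps earlier than that of $p$, which is a contradiction.

\step{2} We construct the function. Let $\cI_t$ be the convex hull of $\cS_t$, let $r_t$ be half its length, and put $v_j(t)=\dist(\x_j(t),\cI_{t-1})$. Then
\begin{equation}\label{eq:hull}
r_{t+1}\leq r_t+\|v(t+1)\|_\infty .
\end{equation}
With $\pi_t$ the nearest-point projection onto $\cI_t$, take
\[
g_t(x)=\sigma_tL\dist(\pi_t(x),\cI_{t-1}),\qquad\sigma_t\in\{-1,1\}.
\]
The slope of $g_t$ is nonzero only on $\cI_t\setminus\cI_{t-1}$, so every $f_t$ is $L$-Lipschitz. By (\ref{eq:layer}), $\X(t+1)=\Y(t)+\sigma_tLAv(t)$. Let $v'$ and $v''$ be the two possible values of $v(t+1)$. The two possible positions of node $i$ are $2L(Av(t))_i$ apart, and $\cI_t$ has length $2r_t$. Therefore
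\begin{equation}\label{eq:average}
\tfrac12(v'+v'')\geq\big(LAv(t)-r_t\one\big)^+ .
\end{equation}

\step{3} We choose the signs, together with numbers $b_t$, so that
\begin{equation}\label{eq:invariant}
b_t\geq r_t,\qquad b_t\geq q^{-(t-1)},\qquad v(t)/b_t\notin\cD .
\end{equation}
Since $v(1)=\one_1$ and $r_1=1/2$, we can take $b_1=1$. Assume (\ref{eq:invariant}) at time $t$. By (\ref{eq:average}),
\[
\frac12\Big(\frac{qv'}{b_t}+\frac{qv''}{b_t}\Big)\geq\Phi\big(v(t)/b_t\big)\notin\cD .
\]
By the first property of $\cD$, one of the two signs gives $q\,v(t+1)/b_t\notin\cD$. Choose that sign.

If $r_{t+1}\leq b_t/q$, put $b_{t+1}=b_t/q$. Otherwise put $b_{t+1}=r_{t+1}$. In the second case, (\ref{eq:hull}) gives
\[
\|v(t+1)\|_\infty\geq r_{t+1}-b_t>(1-q)\,b_{t+1}.
\]
So $v(t+1)/b_{t+1}\geq(1-q)\one_p$ for some $p$, and this vector is not in $\cD$. In both cases (\ref{eq:invariant}) holds at time $t+1$.

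Finally, $0\in\cI_{t-1}$ implies $\|\X(t)\|_\infty\geq\|v(t)\|_\infty>b_t/(L\nA)$, which tends to infinity. Lemma \ref{lem:layers} gives $C(A)\leq L$, and (i) follows.

\subsubsection{Proof of Asymptotic Exactness}
Under the assumptions of (iii), (\ref{eq:range}) shows that $\Lambda(A)\nA$ is bounded along the sequence. Take $\varepsilon$ so small that $\Lambda(A)\nA\leq1/\varepsilon$, and let $\alpha$, $T$ and $m$ be as in Section \ref{sec:sparse}.

Let $L<\Lambda(A)/\alpha$ and $q\in(0,1)$. Some node $p$ has $\lambda_p(q)>\alpha L$. Its $(L,q)$-orbit is bounded by $\one$ and, by Lemma \ref{lem:extinct}, vanishes at time $T$. The orbit up to time $T$ depends only on the $T$-neighborhood. Hence every node $p'$ with an isomorphic $T$-neighborhood has $\lambda_{p'}(q)\geq L$. In all sufficiently late members of the sequence there are at least $m$ such nodes, whichever $p$ was chosen, so $\Lambda_m(A)\geq\Lambda(A)/\alpha$. Parts (i) and (ii) now give
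\[
(1-\varepsilon)^{3/2}\Lambda(A)\leq C(A)\leq\Lambda(A).
\]
This proves (iii). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:values}}
By Theorem \ref{thm:main}(i) and (ii), it suffices to bound $\Lambda(A)$ from above, and $\Lambda_m(A)$ from below for each fixed $m$ and all large $n$. Put $\beta=Lq\in(0,L)$, and let $\psi(t)$ be the $(L,q)$-orbit of $p$ divided by $q$. Then
\[
\psi(0)=\frac{L-\beta}{\beta}\one_p,\qquad \psi(t+1)=(\beta A\psi(t)-\one)^+,
\]
and the condition in (\ref{eq:Lambda}) reads $\beta\psi(t)\leq L\one$. Put $a=L-1-\beta$. If $a\leq0$ then $\psi(1)=0$, so for the lower bounds we may assume $a>0$. Then $\psi(1)$ equals $a$ on the out-neighbors of $p$ and zero elsewhere. We have
\[
\beta a\leq(L-1)^2/4,
\]
so for $L\leq4$ the condition holds at $t=0$ and $t=1$.

\step{1} We prove (i). The inequality
\begin{equation}\label{eq:star}
d\beta a-1\leq(L-\beta)/\beta
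\end{equation}
is equivalent to $L(d\beta^2-1)\leq d\beta^2(1+\beta)$. On $\beta>d^{-1/2}$, the derivative of $d\beta^2(1+\beta)/(d\beta^2-1)$ has the sign of $d\beta^3-3\beta-2$. The minimum of this ratio is therefore attained at $\beta_d$, where it equals $L_d$. So (\ref{eq:star}) holds for all $\beta$ if $L\leq L_d$, and fails at $\beta=\beta_d$ if $L>L_d$.

In an undirected network with $\delta\geq d$,
\[
\psi_p(t+2)\geq d\beta\big(\beta\psi_p(t)-1\big)-1 .
\]
For $L>L_d$ and $\beta=\beta_d$, the affine map on the right has slope $d\beta^2>1$ and strictly increases $\psi_p(0)$. The orbit of every node is then unbounded. Hence $\Lambda(A)\leq L_d$.

\step{2} We prove (ii). Let $L\leq L_d$, and suppose that $p$ shares at most $\mu$ neighbors with any other node. If $\mu(L_d-1)^2\leq4$, then $\mu\beta a\leq1$, so $\psi(2)$ vanishes outside $p$. By (\ref{eq:star}), $\psi(2)\leq\psi(0)$, and monotonicity gives $\psi(t+2)\leq\psi(t)$ for all $t$. Thus $\lambda_p(q)\geq L_d$ for all $q$.

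The condition used is $\beta_d\leq4/(3\sqrt\mu)$. Substitution in the cubic shows that it holds for $\mu=1$, $d\geq3$ and for $\mu=2$, $d\geq6$. A node on no $4$-cycle has $\mu=1$, and every node of a torus with $N\geq5$ has $\mu=2$.

\step{3} We treat the undirected ring, labelled so that $p=0$. The inequality
\begin{equation}\label{eq:ring}
\beta(3\beta a-2)-1\leq a
\end{equation}
is equivalent to $a(3\beta^2-1)\leq2\beta+1$. Let $L\leq L_\circ$, so that (\ref{eq:ring}) holds. Since $L_\circ<3.2<L_2$, inequality (\ref{eq:star}) with $d=2$ gives $\psi_0(2)\leq\psi_0(0)$. If $\beta a\leq1$, we conclude as in Step 2.

If $\beta a>1$, then $\psi(2)$ equals $2\beta a-1$ at $0$ and $\beta a-1$ at $\pm2$. As $\beta(\beta a-1)\leq2.2\cdot0.21<1$, we have $\beta\psi(2)\leq L\one$, and $\psi(3)$ is supported on $\pm1$. Now (\ref{eq:ring}) gives $\psi(3)\leq\psi(1)$. Hence $\lambda_p(q)\geq L_\circ$ for all $q$.

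Conversely, let $L>L_\circ$, and let $\beta$ be a minimizer in the definition of $L_\circ$. Then (\ref{eq:ring}) fails. If $\psi(t)\geq s$ at $\pm1$, then $\psi(t+2)\geq\beta(3\beta s-2)-1$ at $\pm1$. This affine map has slope $3\beta^2>1$ and strictly increases $a$, so the orbit is unbounded. Hence $\Lambda(A)\leq L_\circ$.

\step{4} We prove (iv). If $L\leq(1+d^{-1/2})^2$, then
\[
(d\beta-1)a\leq\frac d4\Big(\big(L-1-1/d\big)^+\Big)^2\leq1 .
\]
Thus $d\beta a-1\leq a$, and induction gives $\psi(t)\leq a\one$ for all $t\geq1$. This proves the lower bound at every node.

For disjoint complete graphs with all self-arcs and $L>(1+d^{-1/2})^2$, take $\beta=d^{-1}+d^{-1/2}$. Then $(d\beta-1)a>1$. On the component of $p$ the orbit follows $s\mapsto d\beta s-1$ from $s=a$, and is unbounded.

Finally, the limit for directed rings follows from the lower bound in (iv) with $d=1$ and from (\ref{eq:range}). \hfill$\square$

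\subsection{Proof of Theorem \ref{thm:threshold} and Theorem \ref{thm:complete}}

\subsubsection{Proof of Sufficiency in Theorem \ref{thm:threshold}}
We find $P$ by the deletion method \cite{AS}. Select each node independently with probability $\vartheta=\Delta^{-1-1/k}$. From every selected $(k+1)$-set of in-neighbors of a common node, delete one member. The expected number of remaining nodes is at least
\[
n\vartheta-\frac{n\Delta^{k+1}\vartheta^{k+1}}{(k+1)!}\geq\frac{n\vartheta}2 .
\]
So there is a set $P$ as in Section \ref{sec:oneshot} with $|P|\geq n/(2\Delta^{1+1/k})$.

Let $L<\min\{1/k,|P|/\Delta\}$. At time $1$ every node is within $o(R)$ of its target. Thus $\cS_1$ is an $h$-net of $[-R,R]$ with $h=R/|P|+o(R)$. Also $\dd_j(1)\leq R+o(R)$ for $j\in P$, and $\dd_j(1)=o(R)$ otherwise. By (\ref{eq:track}), $\|\X(2)\|_\infty\leq LkR+o(R)\leq R$, so all $\dd_j(2)\leq h$. Since $L\Delta h+\omega\leq R$, the survey is successful. Lemma \ref{lem:survey} gives the lower bound.

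\subsubsection{Proof of Sufficiency in Theorem \ref{thm:complete}}
For the survey of Section \ref{sec:clique}, we prove the following by induction on $t=1,\dots,b+2$.
\begin{itemize}
\item[(a)] At time $t$ every node is within $r_t$ of its target.
\item[(b)] If $t\leq b+1$, then $\cS_t$ is a $(3r_{t+1}/F_t)$-net of $[-r_{t+1},r_{t+1}]$.
\item[(c)] If $t\leq b$, then $\cS_t$ is a $(5r_{t+2}/2^t)$-net of $[-3r_{t+2},3r_{t+2}]$.
\end{itemize}
At $t=1$ these hold because all position errors are $o(R)$. Assume them up to a time $t\leq b+1$. The radii are nondecreasing, so (a) at time $t$, with (b) and (c) at time $t-1$, gives
\[
\dd_j(t)\leq
\begin{cases}
5r_{t+2}+o(R)&\text{for a scout},\\
5r_{t+1}/2^{t-1}&\text{for a filler},\\
3r_t/F_{t-1}&\text{for an idle node}.
\end{cases}
\]
For $t=1$ the same bounds hold, because the position errors and $\dist(0,\cS_0)$ are $o(R)$. Now $2^tr_{t+2}=Hr_{t+1}$ for $t\leq b$, $F_t=2^{t-1}H$, and $r_t/F_{t-1}=2r_{t+1}/H^2$. As $n\leq H^3$, we obtain
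\begin{equation}\label{eq:budget}
L\sum_j\dd_j(t)\leq L(5H+5H+6H)\,r_{t+1}+o(R)=\tfrac45r_{t+1}+o(R).
\end{equation}
By (\ref{eq:track}), this proves (a) at time $t+1$.

Put $\eta_j=f(\x_j(t))-\widehat f_t(\x_j(t))$, so that $|\eta_j|\leq L\dd_j(t)+o(R)$. Because the graph is complete,
\[
\x_i(t+1)-\xi_i(t+1)=\sum_j\eta_j-(1-a_{ii})\eta_i+o(R).
\]
The sum is common to all nodes, and by (\ref{eq:budget}) its absolute value is at most $r_{t+1}$. A filler or scout of time $t+1$ was idle at time $t$. For such a node the remaining terms are bounded by
\[
12Lr_t/F_{t+1}+o(R)\leq r_t/F_{t+1}\leq r_t/2^{t+1}.
\]
Each of the two grids of targets is thus shifted as a whole by at most $r_{t+1}$, and then perturbed by at most $r_t/F_{t+1}$. This gives (b) and (c) at time $t+1$.

At time $b+2$ all states lie in $[-R,R]$, and $\cS_{b+1}$ is an $h$-net of this interval with $h=3R/H^2$. Since $Lnh\leq3R/20$, the network is trapped. Lemma \ref{lem:survey} gives $C(A)\geq1/(20H)\geq n^{-1/3}/40$.

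\subsubsection{Proof of Necessity}
We show that $C(A)\leq2\ell$ for each of the two choices
\begin{equation}\label{eq:choices}
\ell=\frac{15\,n^{2/3}}{\delta}\qquad\text{and}\qquad \ell=4\theta,\quad\text{where }\ \theta^{k+2}=\frac{24\,n^{1+1/k}}{\delta^2}.
\end{equation}
This gives all the remaining claims, since the complete graph has $\delta\geq n-1$. We already know that $C(A)\leq4$, so we may assume $\ell\leq2$.

\step{1} We construct the function. Let $\rho_t=\max\{|x|:x\in\cS_t\}$ and $\cB_t=[-\rho_t,\rho_t]$, with $\cB_{-1}=\{0\}$. Put $\cZ_t=\cS_t\cup\cB_{t-1}$ and $v_j(t)=\dist(\x_j(t),\cZ_{t-1})$. Since $\cZ_{t-1}\subseteq\cB_{t-1}$,
\begin{equation}\label{eq:rho}
v_j(t)\geq|\x_j(t)|-\rho_{t-1},\qquad\rho_t\leq\rho_{t-1}+\|v(t)\|_\infty .
\end{equation}
With $\pi_t$ the projection onto $\cB_t$, take
\[
g_t(x)=\sigma_t\,\ell\dist(\pi_t(x),\cZ_{t-1}),\qquad\sigma_t\in[-1,1].
\]
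The slope of $g_t$ is nonzero only on $\cB_t\setminus\cB_{t-2}$. A point lies in at most two of these sets, so every $f_t$ is $2\ell$-Lipschitz. We have $\X(t+1)=\Y(t)+\sigma_tE$ with $E=\ell Av(t)$. The set $\cZ_t$ does not depend on $\sigma_t$. Choose $\sigma_t$ to maximize $\|v(t+1)\|_1$.

\step{2} We count the available samples. Let $N(s)$ be the number of nodes with $v_j(t)\geq s$. We claim that, for $s>0$ with $s\geq\rho_{t-1}$,
\begin{equation}\label{eq:count}
\|v(t+1)\|_1\geq\frac1{8(N(s)+2)}\sum_{i:\,E_i\geq4s}E_i .
\end{equation}
Let $E_i\geq4s$. As $\sigma_t$ varies, $\x_i(t+1)$ sweeps an interval of length $2E_i$. Removing $(-2s,2s)$ leaves at most two intervals, of total length at least $E_i$. By (\ref{eq:rho}), they contain at most $N(s)$ points of $\cZ_t$. These points cut them into at most $N(s)+2$ pieces. On a piece of length $a$, the integral of $\dist(\cdot,\cZ_t)$ is at least $a^2/4$. By the Cauchy--Schwarz inequality, the integral over all pieces is at least $E_i^2/(4(N(s)+2))$.

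The average of $v_i(t+1)$ over $\sigma_t\in[-1,1]$ is therefore at least $E_i/(8(N(s)+2))$. Summing over $i$, and using that a maximum is at least an average, proves (\ref{eq:count}).

\step{3} We set up an induction. Put $\mu_t=\ell\delta\|v(t)\|_1/n$, so that $\sum_iE_i\geq n\mu_t$. We shall maintain
\begin{equation}\label{eq:mu}
\mu_t>0,\qquad\mu_t\geq8\rho_{t-1}.
\end{equation}
This holds at $t=1$, because $\rho_0=0$ and $v(1)=\one_1$. Assume it at time $t$, and use (\ref{eq:count}) with $s=\mu_t/8$. The sum there is at least $n\mu_t/2$. Moreover $N(s)\leq\|v(t)\|_1/s=8n/(\ell\delta)$ and $2\leq4n/(\ell\delta)$. It follows that
\begin{equation}\label{eq:growth}
\mu_{t+1}\geq\Gamma\mu_t,\qquad\Gamma=\frac{\ell^2\delta^2}{192\,n}.
\end{equation}
It remains to verify that
\begin{equation}\label{eq:goal}
\Gamma\geq2,\qquad\mu_{t+1}\geq16\|v(t)\|_\infty .
\end{equation}
Indeed, these give $\mu_{t+1}\geq16\max\{\rho_{t-1},\|v(t)\|_\infty\}\geq8\rho_t$, so (\ref{eq:mu}) persists. Then $\mu_t$ at least doubles at each step. Since $v_j(t)\leq|\x_j(t)|$, the states are unbounded, and Lemma \ref{lem:layers} applies.

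\step{4} We verify (\ref{eq:goal}). For the first choice in (\ref{eq:choices}), we have $\Gamma\geq16n/(\ell\delta)\geq8$, because $15^3\geq16\cdot192$. Then (\ref{eq:growth}) gives $\mu_{t+1}\geq16\|v(t)\|_1$, which suffices.

For the second choice, $\theta\leq1/2$ and $\Gamma=2n^{1/k}\theta^{-k}\geq2\theta^{-k}$. Put $s_a=\theta^a\|v(t)\|_\infty$ for $0\leq a\leq k$. If $s_k\leq\rho_{t-1}$, then
\[
16\|v(t)\|_\infty\leq16\,\theta^{-k}\rho_{t-1}\leq2\theta^{-k}\mu_t\leq\mu_{t+1}.
\]
Suppose instead that $s_k>\rho_{t-1}$. Since $1\leq N(s_0)\leq\dots\leq N(s_k)\leq n$, some $a\geq1$ satisfies $N(s_a)\leq n^{1/k}N(s_{a-1})$. A node with $v_j(t)\geq s_{a-1}$ contributes at least $\ell s_{a-1}=4s_a$ to $E_i$ at each of its out-neighbors $i$. So the sum in (\ref{eq:count}) with $s=s_a$ is at least $4s_a\delta N(s_{a-1})$. Using $N(s_a)+2\leq3N(s_a)$, we get $\|v(t+1)\|_1\geq\delta s_k/(6n^{1/k})$. Therefore
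\[
\mu_{t+1}\geq\frac{2\,\theta^{k+1}\delta^2}{3\,n^{1+1/k}}\|v(t)\|_\infty=\frac{16}{\theta}\|v(t)\|_\infty .
\]
This proves (\ref{eq:goal}) and completes the proof of both theorems. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:finite}}

\subsubsection{Proof of Sufficiency}
Let $A\one_P=0$, let $L$ be arbitrary, and use the survey of Section \ref{sec:cancel}. For every real $y$,
\[
Af(y\one_P)=f(0)A\one+\big(f(y)-f(0)\big)A\one_P=f(0)A\one .
\]
Hence (\ref{eq:plant}) and (\ref{eq:lip}) give
\[
\|\X(t+1)-y_{t+1}\one_P\|_\infty\leq L\nA\|\X(t)-y_t\one_P\|_\infty+|f(0)|\nA+\omega .
\]
All these errors are $o(R)$ up to time $M+1$. So $\cS_M$ is an $(R/M+o(R))$-net of $[-R,R]$, and all $\dd_j(M+1)$ are $o(R)$. As $M>L\nA$, the survey is successful. By Lemma \ref{lem:survey}, $C(A)=\infty$.

\subsubsection{Proof of Necessity}
We adapt the argument of \cite[Theorem 2]{LS} by letting the slope vary inside the newly visited interval. Suppose that $\kappa_0=\min_{P\neq\emptyset}\|A\one_P\|_1/n$ is positive, and let $L=4/\kappa_0$. Let $\cI_t$ be the convex hull of $\cS_t$, let $r_t$ be half its length, and put $\chi_t=\max_j\dist(\x_j(t),\cI_{t-1})$. We maintain $r_t\leq2\chi_t$, which holds at $t=1$ with $\chi_1=1$.

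Suppose that $\chi_t$ is attained to the right of $b=\max\cI_{t-1}$; the other case is symmetric. For $0\leq s<\chi_t$, the set $P(s)=\{j:\x_j(t)>b+s\}$ is nonempty. By averaging over the rows, some node $i$ satisfies
\[
\int_0^{\chi_t}\big|(A\one_{P(s)})_i\big|\,ds\geq\kappa_0\chi_t .
\]
Take
\[
g_t(x)=\sigma_tL\int_0^{\min\{(x-b)^+,\,\chi_t\}}\operatorname{sgn}\big((A\one_{P(s)})_i\big)\,ds,\qquad\sigma_t\in\{-1,1\}.
\]
Its slope is nonzero only on $\cI_t\setminus\cI_{t-1}$, so every $f_t$ is $L$-Lipschitz. Moreover,
\[
\big(Ag_t(\X(t))\big)_i=\sigma_tL\int_0^{\chi_t}\big|(A\one_{P(s)})_i\big|\,ds .
\]
The two possible values of $\x_i(t+1)$ are thus at least $8\chi_t$ apart. One sign gives $\chi_{t+1}\geq4\chi_t-r_t\geq2\chi_t$. Then $r_{t+1}\leq r_t+\chi_{t+1}\leq2\chi_{t+1}$, and the induction continues. The states are unbounded, so Lemma \ref{lem:layers} gives $C(A)\leq4/\kappa_0$. \hfill$\square$

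\section{Conclusions}\label{sec:conclusions}
For the large sparse networks covered by Theorem \ref{thm:main}(iii), the feedback capacity is determined asymptotically by how the error of a single exploring node spreads through its neighborhood. For regular graphs with unit weights, exploration keeps the capacity of order one for degrees up to any power of $n$ below $\sqrt n$. For any higher power, the network cannot collect enough samples in time and the capacity tends to zero.

Several questions remain. The exactness of $\Lambda(A)$ is asymptotic, and our bound on $m(\varepsilon,\Delta)$ is very large. We do not obtain the capacity of a fixed small graph, or of a network whose best exploring nodes are rare. The constant for the complete graph is open, as is a formula for weights of mixed signs. Our controllers use global information and allow large transients. It would be interesting to know how much of their advantage local-flow laws can retain on strongly connected graphs.

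\section*{Appendix. The Range of $\Lambda(A)$}

\begin{lemma}\label{lem:range}
For every nonnegative $A$, we have $1/\kappa(A)\leq\Lambda(A)\leq4/\kappa(A)$, with the convention $1/0=\infty$.
\end{lemma}
{\it Proof.} Write $\kappa=\kappa(A)$, and let $p$ be a node with $\max_ia_{ip}=\kappa$. If $L\kappa\leq1$, then $\Phi_{L,q}((1-q)\one_p)=0$ for every $q$. This gives the lower bound.

If $L\kappa>4$, take $q=1/2$. Every column of $A$ has an entry at least $\kappa$. For $y\geq0$ with $\|y\|_\infty\geq1/2$ we therefore have
\[
\|\Phi_{L,1/2}(y)\|_\infty\geq\tfrac12\big(L\kappa\|y\|_\infty-1\big)\geq\|y\|_\infty+\tfrac14(L\kappa-4).
\]
So the orbit of every node is unbounded, and $\Lambda(A)\leq L$. \hfill$\square$

\end{document}
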